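\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PA}{\mathrm{PA}}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Sinv}{\mathcal{S}_{\mathrm{inv}}}
\newcommand{\HS}{\mathrm{HS}}

\title{Why Environment Invariance Identifies the Parents:\\
A Direct Proof in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariate set $S$ is invariant for a target $Y$ if every environment yields
the same conditional mean embedding of $Y$ given $X_S$. Patel showed that, under
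modularity and two activation conditions, this happens exactly when $S$ includes
all parents of $Y$ and none of its descendants, which makes the parent set the
unique minimal invariant set. That proof passes through three propositions and
uses the local Markov property, an equivalence with conditional independence,
and a density argument in the feature space. We give a proof that needs none of
these. Substituting the structural equation of $Y$ into the equation that
defines the embedding removes the environment from it, so all environments
define the same operator. The argument also applies to function-valued
embeddings, where it needs neither overlap nor the existence of an operator.
The accompanying finite-sample theorem follows from a triangle inequality, with
a margin requirement linear rather than quadratic in the number of environments.
\end{abstract}

\section{Introduction}
\label{sec:intro}

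Data from several environments carry causal information that a single
distribution does not. If the environments leave the mechanism of a target $Y$
untouched, the law of $Y$ given its parents is common to all of them. Invariant
causal prediction (ICP)~\cite{peters2016} therefore looks for the parents among
the covariate sets that have this property.

Patel~\cite{patel2026} expresses the property as equality of conditional mean
embeddings and determines the family $\Sinv$ of sets that satisfy it. The main
result of that paper~\cite[Theorem~10]{patel2026} is that
\[
\Sinv=\{S:\PA(Y)\subseteq S,\ S\cap\DE(Y)=\emptyset\},
\]
where $\PA(Y)$ and $\DE(Y)$ are the parents and descendants of $Y$. This paper
asks how little is needed to prove it.

The activation conditions in the theorem exclude the sets outside this family
almost by definition. The work lies in showing that the sets inside it have
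equal operators. In~\cite{patel2026} the parent set is treated first, and its
supersets are reduced to it by the local Markov property. Conditional
independence from the environment is then converted into equality of operators,
by comparing two operators on feature vectors and extending to the whole space
by density.

Our proof compares the equations that define the operators. For any $S$ in the
family, $X_S$ is independent of the noise of $Y$. Conditioning on $X_S=x$ thus
amounts to substituting $x$ into the structural equation of $Y$, after which the
defining equation is the same in every environment. The parent set needs no
separate treatment, and there is nothing to extend.

In summary, Sections~\ref{sec:prelim} and~\ref{sec:criterion} fix the setting.
Section~\ref{sec:ident} contains the complete proof, which uses no lemma, and
compares it with the original. Section~\ref{sec:estimation} shortens and
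sharpens the finite-sample consequence. The main proof does not depend on the
appendices.

\section{Related Work}
\label{sec:related}

Invariance of the parent set is proved in~\cite[Proposition~1]{peters2016} from
the independence of the parents and the noise of $Y$, and the same calculation
appears in~\cite[Proposition~7]{patel2026}. We borrow that calculation and apply
it to the whole of $S$. The independence of a noise variable from all
non-descendants is also classical: it is the observation behind the Markov
property of structural causal models~\cite[Theorem~1.4.1]{pearl2009}.

A second route adds the environment to the graph as a node and applies a Markov
property there~\cite{heinzedeml2018,pfister2021}. It describes stable sets by
$d$-separation. Graphical counterparts of the two activation conditions are
given in~\cite[Lemmas~1 and~2]{gamella2020}, and minimal invariant sets are
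studied in~\cite{mogensen2022}. These results concern graphs and conditional
laws, so a proof of the operator statement along this route needs a passage to
operators in addition to the graphical theory.

Conditional mean embeddings were introduced as operators in~\cite{song2009}.
Conditions for their existence are examined
in~\cite{fukumizu2013,klebanov2020}, and~\cite{park2020} replaces the operator
by a function. Viewing the operator as the solution of an equation determined
by the conditional law is familiar; see, for example,~\cite{hsu2019}. None of
our ingredients is therefore new. The contribution is to show that these two
observations suffice for the theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Structural causal models and environments}

The covariates $X_1,\dots,X_d$ and the target $Y$ take values in standard Borel
spaces and satisfy
\[
X_i:=f_i(\PA(X_i),U_i),\qquad Y:=f_Y(X_{\PA(Y)},U_Y),
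\]
where the functions are measurable, the graph is acyclic, and the noise
variables are jointly independent. We regard $\PA(Y)$ and $\DE(Y)$ as subsets of
$\{1,\dots,d\}$ and put $X_S=(X_j)_{j\in S}$.

Each environment $e$ in a finite set $\Ecal$ replaces some of the functions and
noise laws. The result is again an acyclic model with independent noise, and
its law is denoted $P_e$. Edges may change, provided that no covariate outside
$\DE(Y)$ becomes a descendant of $Y$.

\begin{assumption}[Modularity]
\label{ass:mod}
All environments share the structural equation of $Y$ and the law of $U_Y$.
\end{assumption}

\subsection{Conditional mean embeddings}

Let $k_Y$ and $k_S$ be bounded measurable positive definite kernels on the
spaces of $Y$ and $X_S$, with reproducing kernel Hilbert spaces $\Hcal_Y$ and
$\Hcal_S$. For $S=\emptyset$ the space is a point and the kernel is $1$. The
mean embedding of a law $Q$ is the element $\mu(Q)\in\Hcal_Y$ with
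$\langle g,\mu(Q)\rangle=\int g\,dQ$ for all $g\in\Hcal_Y$. The kernel $k_Y$ is
\emph{characteristic} if $\mu$ is injective~\cite{sriperumbudur2010}.

The conditional mean embedding $C^{(e)}_S$ is defined as the bounded operator
$C:\Hcal_S\to\Hcal_Y$ that solves
\begin{equation}
\label{eq:cme}
C\,k_S(x,\cdot)=\mu\big(P_e(Y\mid X_S=x)\big)
\qquad\text{for $P_e(X_S)$-almost every }x .
\end{equation}
Pairing both sides with $g\in\Hcal_Y$ gives the form written
in~\cite{patel2026}, where the solution is treated as unique. We also allow
several solutions, with the understanding that the same equation is always
assigned the same one.

\section{The Invariance Criterion}
\label{sec:criterion}

\begin{definition}[Invariant set]
\label{def:inv}
The family $\Sinv$ of \emph{invariant} sets consists of those
$S\subseteq\{1,\dots,d\}$ for which $C_S^{(e)}$ does not depend on $e$.
\end{definition}

The criterion is used under three standing conditions:
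\begin{enumerate}
\item[(a)] $k_Y$ is characteristic;
\item[(b)] the operators $C_S^{(e)}$ exist;
\item[(c)] for each $S$, the laws $P_e(X_S)$, $e\in\Ecal$, have the same null
sets.
\end{enumerate}
By (c), ``almost every $x$'' has one meaning in all environments. Conditional
laws are called equal when they agree for almost every $x$.

\begin{remark}[No hypothesis is added]
\label{rem:hyp}
Conditions (a)--(c) are the hypotheses
of~\cite[Proposition~4]{patel2026}, which the original proof invokes for both
inclusions. They cannot be omitted. Without (a), the zero kernel makes all sets
invariant~\cite[Remark~5]{patel2026}; without (b), the criterion is undefined;
and without (c), the parent set need not be invariant. Our two conventions, on
new descendants and on several solutions, are implicit in the original uses of
the Markov property and of density, and the theorem fails without either.
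Appendix~\ref{app:criterion} gives the examples.
\end{remark}

\section{What Invariance Identifies}
\label{sec:ident}

\subsection{Minimality, by substitution}

The two conditions on the environments are those of~\cite{patel2026}.

\begin{assumption}[Descendant activation]
\label{ass:desc}
If $S$ meets $\DE(Y)$, then $P_e(Y\mid X_S)\ne P_{e'}(Y\mid X_S)$ for some
$e,e'\in\Ecal$.
\end{assumption}

\begin{assumption}[Parent activation]
\label{ass:par}
If $S$ omits an element of $\PA(Y)$, then
$P_e(Y\mid X_S)\ne P_{e'}(Y\mid X_S)$ for some $e,e'\in\Ecal$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~10]{patel2026}}]
\label{thm:main}
Under Assumptions~\ref{ass:mod}--\ref{ass:par},
\begin{equation}
\label{eq:family}
\Sinv=\{S:\PA(Y)\subseteq S,\ S\cap\DE(Y)=\emptyset\}.
\end{equation}
In particular, $\PA(Y)$ is both the unique minimal invariant set and the
intersection of all invariant sets.
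\end{theorem}

\begin{proof}
Let $S$ contain $\PA(Y)$ and avoid $\DE(Y)$. The noise $U_Y$ enters only $Y$ and
its descendants, so in each environment $X_S$ is a function of the other noise
variables and is independent of $U_Y$. By Fubini's theorem, $P_e(Y\mid X_S=x)$
is then the law $Q_x$ of $f_Y(x_{\PA(Y)},U_Y)$, and \eqref{eq:cme} reads
\begin{equation}
\label{eq:free}
C\,k_S(x,\cdot)=\mu(Q_x)\qquad\text{for almost every }x .
\end{equation}
By Assumption~\ref{ass:mod} and (c), this equation is the same for every $e$.
Hence so is the operator it defines, and $S$ is invariant.

Conversely, if $S$ is invariant, the left side of \eqref{eq:cme} is the same for
every $e$. Since $\mu$ is injective, so is $P_e(Y\mid X_S)$.
Assumptions~\ref{ass:desc} and~\ref{ass:par} then force $S$ to avoid $\DE(Y)$
and contain $\PA(Y)$.

Finally, $\PA(Y)$ belongs to the family \eqref{eq:family} by acyclicity, and is
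contained in every member.
\end{proof}

\subsection{What the proof leaves out}

Table~\ref{tab:compare} lists the steps of the original proof and what becomes
of each. The three steps we keep are all present in the original, so the others
have been removed without bringing in a new tool. In particular, the Markov
property is not reproved: we never compare conditioning on $X_S$ with
conditioning on $X_{\PA(Y)}$.

\begin{table}[ht]
\centering\small
\caption{Steps in the proof of Theorem~\ref{thm:main}. The middle column refers
to~\cite{patel2026}, where $E$ is a random environment label.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Step & Original proof & Present proof\\
\midrule
Conditional law from noise independence & Prop.~7, for $\PA(Y)$ & kept, for $S$\\
Reduction of supersets by the local Markov property & Prop.~8 & not needed\\
Translation to and from $Y\perp\!\!\!\perp E\mid X_S$ & Prop.~4 & not needed\\
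Density of the span of features over the support & Prop.~4 & not needed\\
Extension by linearity and boundedness & Prop.~4 & not needed\\
Injectivity of $\mu$ & Prop.~4 & kept\\
Contrapositive of the activation conditions & Thm.~10 & kept\\
\bottomrule
\end{tabular}
\end{table}

Dropping the density step also avoids a difficulty. The reproducing property
makes the features of the \emph{whole} domain span a dense subspace, but the
features over the support need not do so (Example~\ref{ex:several}). Moreover,
passing from almost every point to every point of the support calls for a
condition such as continuity of $k_S$;
compare~\cite[Assumption~2.1(f)]{klebanov2020}. Equation~\eqref{eq:free} shows
that the environments have the same set of solutions in any case.

\subsection{Embeddings as functions}

The proof never uses that $C$ is linear or bounded, so $Ck_S(x,\cdot)$ can be
replaced by an arbitrary function of $x$, as in the embedding
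of~\cite{park2020}. Conditions (b) and (c) then become unnecessary. In the
absence of (c), we say that two conditional laws differ if they have no common
version.

\begin{proposition}[Function-valued form]
\label{prop:function}
Let $k_Y$ be characteristic and let Assumptions~\ref{ass:mod}--\ref{ass:par}
hold, without (b) or (c). A set $S$ contains $\PA(Y)$ and avoids $\DE(Y)$ if and
only if there is one function $F$ such that, for every $e$,
\[
F(x)=\mu\big(P_e(Y\mid X_S=x)\big)\qquad\text{for $P_e(X_S)$-almost every }x .
\]
\end{proposition}

The proof is given in Appendix~\ref{app:ident}. This form is useful because (b)
is restrictive: with Gaussian kernels and covariates of positive density, the
operator fails to exist for every strict superset of $\PA(Y)$ that avoids
$\DE(Y)$ (Example~\ref{ex:gauss}).

\section{Estimation and Sample Complexity}
\label{sec:estimation}

Theorem~\ref{thm:main} has a finite-sample
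counterpart~\cite[Theorem~12]{patel2026}, whose proof can also be shortened.
Write $M=|\Ecal|$, fix probability weights $\pi_e$, and suppose the operators
are Hilbert--Schmidt. The discrepancy of $S$ is
\[
D(S)=\sum_e\big\|C_S^{(e)}-\bar C_S\big\|_\HS^2,
\qquad \bar C_S=\sum_e\pi_eC_S^{(e)},
\]
and $\widehat D(S)$ is the same expression in estimates $\widehat C_S^{(e)}$.

\begin{theorem}[Recovery]
\label{thm:recovery}
In the setting of Theorem~\ref{thm:main}, consider a pool of candidate sets
that includes $\PA(Y)$ with probability at least $1-\delta_1$, and whose
non-invariant members satisfy $D(S)\ge\gamma$. Suppose that, with probability
at least $1-\delta_2$,
$\|\widehat C_S^{(e)}-C_S^{(e)}\|_\HS\le\varepsilon$ for all $e$ and all $S$ in
the pool. Put $r=2\sqrt M\varepsilon$; for uniform weights one may instead take
$r=\sqrt M\varepsilon$. Accept $S$ if $\widehat D(S)\le r^2$. If $\gamma>4r^2$,
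then with probability at least $1-\delta_1-\delta_2$ the unique minimal accepted
set is $\PA(Y)$.
\end{theorem}

The proof, in Appendix~\ref{app:estimation}, applies the triangle inequality to
all environments at once. The choice $r=2\sqrt M\varepsilon$ gives the
acceptance rule of~\cite{patel2026} and requires $\gamma>16M\varepsilon^2$, in
place of $\gamma>4M(1+\sqrt M)^2\varepsilon^2$. That paper assumes the rate
$\varepsilon\asymp\sqrt{\log(KM/\delta_2)}\,n^{-b}$ for a pool of $K$ sets and
at least $n$ samples per environment. At this rate the requirement becomes
\[
n\gtrsim\big(M\log(KM/\delta_2)/\gamma\big)^{1/(2b)},
\]
which is smaller by a factor of order $M^{1/(2b)}$. The cost of screening the
pool is unchanged.

\section{Discussion}
\label{sec:discussion}

The original proof is not long, and the gain lies in what a reader has to know
and check. It is confined to the inclusion $\supseteq$ in \eqref{eq:family}.
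Our argument for the other inclusion is that of~\cite{patel2026}, and it is
short because Assumptions~\ref{ass:desc} and~\ref{ass:par} are strong.

We do not derive those assumptions from the design of the interventions. The
sufficient conditions suggested alongside them in~\cite{patel2026} play no part
in either proof, and intervening on a descendant is not enough by itself. For
instance, if $Y$ is a random sign and $X_1:=YU_1$ with $U_1>0$, then
$Y=\operatorname{sign}X_1$ however the law of $U_1$ is changed. Likewise,
Theorem~\ref{thm:recovery} takes the estimation error and the success of
screening as hypotheses, as the original does.

\section{Conclusion}

For a set that holds the parents of $Y$ and none of its descendants, the
equation defining the conditional mean embedding does not involve the
environment. The activation conditions exclude every other set. These two facts
prove the characterisation of the invariant family, and with it the minimality
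of the parent set.

\appendix

\section{Proofs for Section~\ref{sec:criterion}}
\label{app:criterion}

The following examples justify Remark~\ref{rem:hyp}. In each, $d=1$, the kernel
$k_Y$ is Gaussian, $k$ denotes $k_{\{1\}}$, and
Assumptions~\ref{ass:mod}--\ref{ass:par} hold.

\begin{example}[No overlap]
Let $Y:=X_1$ and $X_1:=e$ for $e\in\{-1,1\}$, with $k(x,x')=xx'$ on $[-1,1]$.
The feature space is spanned by $k(1,\cdot)$, and the unique solution of
\eqref{eq:cme} sends this vector to $e\,k_Y(e,\cdot)$. The two images are
functions of opposite sign, so $\PA(Y)=\{1\}$ is not invariant.
\end{example}

\begin{example}[Several solutions]
\label{ex:several}
Let $Y:=X_1$, where $X_1$ is Bernoulli with parameter $1/2$ in one environment
and $1/4$ in the other, and let $k$ be Gaussian on $\mathbb R$. Conditions
(a)--(c) hold. Equation~\eqref{eq:cme} prescribes $C$ only on the plane spanned
by $k(0,\cdot)$ and $k(1,\cdot)$, and leaves it free on the nonzero orthogonal
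complement. Choosing different solutions in the two environments would make
$\PA(Y)$ non-invariant.
\end{example}

\begin{example}[A new descendant]
Let $Y$ and $X_1$ be independent fair bits in a graph without edges, so that
$\PA(Y)=\DE(Y)=\emptyset$, and let $k$ be Gaussian. Let a second environment
set $X_1:=Y+U_1 \bmod 2$, with $U_1$ Bernoulli of parameter $1/4$. Conditions
(a)--(c) hold, but $P_e(Y=1\mid X_1=1)$ changes from $1/2$ to $3/4$. Hence
$\{1\}$ is not invariant, although it lies in the right side of
\eqref{eq:family}.
\end{example}

\section{Proofs for Section~\ref{sec:ident}}
\label{app:ident}

\begin{proof}[Proof of Proposition~\ref{prop:function}]
If $S$ contains $\PA(Y)$ and avoids $\DE(Y)$, take $F(x)=\mu(Q_x)$. The
identification of $Q_x$ as the conditional law in the proof of
Theorem~\ref{thm:main} used neither (b) nor (c).

Conversely, let $F$ be given. Fix $e,e'$ and versions $R_x,R'_x$ of the two
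conditional laws. There are measurable sets $A$ and $A'$, of full measure under
$P_e(X_S)$ and $P_{e'}(X_S)$ respectively, with $\mu(R_x)=F(x)$ on $A$ and
$\mu(R'_x)=F(x)$ on $A'$. Injectivity gives $R_x=R'_x$ on $A\cap A'$. Taking
$R_x$ on $A$ and $R'_x$ elsewhere therefore gives a common version. As $e,e'$
were arbitrary, Assumptions~\ref{ass:desc} and~\ref{ass:par} finish the proof.
\end{proof}

\begin{example}[No operator]
\label{ex:gauss}
This is a variant of the known obstruction for independent
variables~\cite{fukumizu2013,klebanov2020}. Let the variables be real and the
kernels Gaussian. Suppose that $S\supsetneq\PA(Y)$ avoids $\DE(Y)$ and that
$X_S$ has an everywhere positive Lebesgue density. If $C$ solved
\eqref{eq:free}, then $h=C^*k_Y(0,\cdot)\in\Hcal_S$ would satisfy
$h(x)=\int k_Y(0,y)\,Q_x(dy)$ for almost every $x$. The right side is positive
and depends only on $x_{\PA(Y)}$. For some value of $x_{\PA(Y)}$, the function
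$h$ would thus be almost everywhere a positive constant in the remaining
coordinates. But $h$ is a uniform limit of finite linear combinations of
Gaussians, so it vanishes at infinity.
\end{example}

\section{Proofs for Section~\ref{sec:estimation}}
\label{app:estimation}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
With probability at least $1-\delta_1-\delta_2$, the pool includes $\PA(Y)$ and
the error bound holds. Work on this event, fix $S$ in the pool, and put
$\Delta_e=\widehat C_S^{(e)}-C_S^{(e)}$ and $\bar\Delta=\sum_e\pi_e\Delta_e$.
The triangle inequality for $M$-tuples of operators gives
\[
\Big|\sqrt{\widehat D(S)}-\sqrt{D(S)}\Big|
\le\Big(\sum_e\|\Delta_e-\bar\Delta\|_\HS^2\Big)^{1/2}\le r .
\]
For the last step, each summand is at most $4\varepsilon^2$; for uniform weights
the sum equals
$\sum_e\|\Delta_e\|_\HS^2-M\|\bar\Delta\|_\HS^2\le M\varepsilon^2$. An invariant
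set thus has $\widehat D(S)^{1/2}\le r$, and any other set has
$\widehat D(S)^{1/2}\ge\sqrt\gamma-r>r$. The accepted sets are exactly the
invariant members of the pool, and by Theorem~\ref{thm:main} the least of them
is $\PA(Y)$.
\end{proof}

\end{document}
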